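# Averaging over Footprints: A Short Proof That DSReg Recovers Individual World Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian latent world, a joint-embedding predictive architecture can learn the latent state up to a rotation. Zheng, Klindt, Balestriero and Schölkopf proved that their sparsity criterion, DSReg, removes this rotation. If different latents affect different sets of observed variables, and derivatives do not cancel, then every rotation with the sparsest Jacobian recovers the latents up to sign and order. We prove this theorem at full strength from one identity. The number of Jacobian entries that a rotation adds is a sum of nonnegative terms, weighted by the squared entries of the rotation. At a minimizer every term vanishes, and the theorem follows. The proof is self-contained and needs no determinant, matching, block decomposition or ordering of the latents. The same weights also prove the accompanying stability theorem and supply an explicit error bound.

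## 1 Introduction

A learned state is easiest to use when each coordinate stands for one factor of the world. Joint-embedding predictive architectures (JEPAs) do not guarantee this. In a Gaussian latent world, an optimal LeJEPA representation (Balestriero & LeCun, 2025) is the true state multiplied by an unknown orthogonal matrix (Klindt et al., 2026). That matrix can spread every factor across every coordinate.

Zheng et al. (2026a) showed how to undo the mixing. Their method, DSReg, rotates the representation so that the Jacobian of the observations has as few active entries as possible. Their main theorem gives exact recovery under a no-cancellation condition and *Structural Diversity*, which says that each latent has its own *footprint* of affected observations. Their proof isolates the mixed columns of the rotation and shows that these form a square orthogonal block. It then extracts a matching from the determinant of the block, builds a competing signed permutation, and reaches a contradiction at an inclusion-minimal footprint. The hypothesis is much plainer than this argument, which suggests a question:

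<p align="center"><i>Can the cost of mixing latents be computed directly?</i></p>

Matchings are the usual tool in this area. They appear in work on mechanism sparsity (Lachapelle et al., 2022; Lachapelle & Lacoste-Julien, 2022), nonlinear ICA (Zheng & Zhang, 2023) and dictionary learning (Zheng et al., 2026b). There the ambiguity is a general invertible map, and the proofs pair each estimated latent with a true one before comparing supports. An orthogonal ambiguity offers another option. Its squared entries sum to one along every row and column, so all pairs can be compared at once.

**Contributions.** We give a three-step proof of the main theorem of Zheng et al. (2026a), with the same hypotheses and conclusion (Theorem 1, proved in Appendix A.1). It rests on an exact formula for the excess support of a rotation, Equation (3). The theorem and its assumptions are theirs, and averaging with squared orthogonal entries is classical. To our knowledge, the formula and the resulting proof are new. As by-products, we describe all minimizers when footprints coincide (Proposition 1) and bound the recovery error under a perturbed Jacobian (Theorem 2). The main proof uses neither by-product.

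## 2 Preliminaries

The latent state $z\in\mathbb R^d$ has law $\mu$, and the observation is $x=g(z)\in\mathbb R^p$. We assume that the Jacobian $D(z)$ of $g$ is measurable and that $g$ is differentiable at $\mu$-almost every point. The learned representation is $h(z)$.

**Definition 1 (Recovery of individual latents).** A representation $\tilde z$ *recovers the individual latents* if $\tilde z=Pz$ almost surely for some signed permutation matrix $P$.

**The orthogonal premise.** As in the theorem we reprove, we assume that $h(z)=Qz$ almost surely for some $Q\in O(d)$. Klindt et al. (2026) derive this premise for LeJEPA with Gaussian latents. Once it is granted, $\mu$ can be any probability measure.

For $R\in O(d)$, the candidate latents are $\tilde z=Rh(z)$. Put $U=(RQ)^\top$. Then $z=U\tilde z$ and $x=g(U\tilde z)$, so the chain rule gives $\partial x/\partial\tilde z=D(z)U$.

**The support criterion.** Call a function of $z$ *active* if it is not zero $\mu$-almost everywhere. For a matrix $M$ of functions, let $\|M\|_{0,\mu}$ be its number of active entries. The population DSReg problem is

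$$
\min_{R\in O(d)}\ \|DU\|_{0,\mu},\qquad U=(RQ)^\top. \tag{1}
$$

The objective is a nonnegative integer, so the minimum is attained.

**Identifiability from sparsity.** The closest predecessor of the DSReg argument that we know is due to Lachapelle & Lacoste-Julien (2022). They use the fact that the nonzero entries of an invertible matrix contain a permutation (their Lemma 16). They show that a sparsity constraint then permits mixing only along inclusions between supports. Structural Diversity allows such inclusions, so a proof along these lines needs a second argument to exclude mixing between nested footprints.

## 3 Identifiability by Averaging

Section 3.1 introduces the weights that replace the matching. Section 3.2 applies them to the support count, and Section 3.3 to its thresholded version. All proofs are in Appendix A.

### 3.1 From matchings to weights

**Comparing two sums.** The rows and columns of $U$ are unit vectors. Hence, for any real numbers $a_1,\dots,a_d$ and $b_1,\dots,b_d$,

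$$
\sum_j b_j-\sum_i a_i=\sum_{i,j}U_{ij}^2\,(b_j-a_i). \tag{2}
$$

Since $\tilde z_j=\sum_iU_{ij}z_i$, the pair $(i,j)$ has positive weight exactly when the true latent $z_i$ enters the candidate $\tilde z_j$.

**Where the weights come from.** The doubly stochastic matrix $(U_{ij}^2)$ underlies the theorems of Schur (1923) and Hoffman & Wielandt (1953). Comon (1994) used it to study contrast functions for ICA. We apply it to the sizes of supports.

> **Insight.** A matching compares supports at only $d$ nonzero entries of $U$ and leaves the others to a further argument. Equation (2) compares them at every nonzero entry, so its equality case constrains the whole matrix.

### 3.2 Excess support and Structural Diversity

Define the footprints of the true and candidate latents, and the active set of row $r$, by

$$
\mathcal S_i=\{r:D_{ri}\text{ is active}\},\qquad
\mathcal T_j=\{r:(DU)_{rj}\text{ is active}\},\qquad
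I_r=\{i:r\in\mathcal S_i\}.
$$

Thus $\|D\|_{0,\mu}=\sum_i|\mathcal S_i|$ and $\|DU\|_{0,\mu}=\sum_j|\mathcal T_j|$. The two assumptions are those of Zheng et al. (2026a).

**Assumption 1 (Structural Diversity).** No two of the sets $\mathcal S_1,\dots,\mathcal S_d$ are equal.

**Assumption 2 (Functional no-cancellation).** For every row $r$ and every nonzero vector $c\in\mathbb R^{I_r}$, the function $\sum_{i\in I_r}c_iD_{ri}$ is active.

**Theorem 1 (Zheng et al., 2026a, Theorem 2).** *Let $h(z)=Qz$ with $Q\in O(d)$, and let Assumptions 1 and 2 hold. If $R$ solves (1), then $RQ$ is a signed permutation matrix. Hence $Rh(z)$ recovers the individual latents.*

**Why the weights detect mixing.** By Assumption 2, a candidate latent inherits the footprint of each true latent that enters it. Equation (2) then becomes

$$
\boxed{\ \|DU\|_{0,\mu}-\|D\|_{0,\mu}=\sum_{i,j}U_{ij}^2\,\big|\mathcal T_j\setminus\mathcal S_i\big|\ } \tag{3}
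$$

At a minimizer, every term on the right must vanish. So all true latents entering $\tilde z_j$ have footprint $\mathcal T_j$, and Assumption 1 allows only one such latent.

**Coinciding footprints.** Equation (3) does not depend on Assumption 1. It therefore also describes the minimizers when that assumption fails, completing an observation of Zheng et al. (2026a, Remark 1).

**Proposition 1 (All minimizers).** *Let $h(z)=Qz$ with $Q\in O(d)$, and let Assumption 2 hold. Then $R$ solves (1) if and only if $\mathcal S_i=\mathcal S_k$ whenever $U_{ij}U_{kj}\ne0$ for some $j$.*

> **Insight.** Nested footprints need no separate treatment. If $\mathcal S_i\subsetneq\mathcal S_k$ and both latents enter $\tilde z_j$, then the term $(i,j)$ of (3) is already positive.

### 3.3 The thresholded criterion

**Perturbed Jacobians.** Let $\widehat D=D+E$, where $E$ is measurable and every row of $E(z)$ has Euclidean norm at most $\varepsilon$ almost everywhere. Fix $\tau>\varepsilon$ and set

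$$
\widehat{\mathcal T}_j=\big\{r:\mu\big(|(\widehat DU)_{rj}|>\tau\big)>0\big\},\qquad
\widehat N_\tau(R)=\sum_j|\widehat{\mathcal T}_j|.
$$

**The constants.** Suppose that $d\ge2$, that Assumptions 1 and 2 hold, and that all entries of $D$ lie in $L^2(\mu)$. Let $G_r$ be the Gram matrix of $(D_{ri})_{i\in I_r}$ in $L^2(\mu)$, and put

$$
\sigma=\min_{r:\,I_r\neq\emptyset}\lambda_{\min}(G_r)^{1/2},\qquad
\kappa=\min_{i\ne k}|\mathcal S_i\triangle\mathcal S_k|,\qquad
s^*=\sum_i|\mathcal S_i|.
$$

The assumptions give $\sigma>0$, $\kappa\ge1$ and $s^*<pd$. Write $\operatorname{dist}(U)$ for the Frobenius distance from $U$ to the nearest signed permutation, and let

$$
v_{rj}(U)=\Big(\sum_{i\in I_r}U_{ij}^2\Big)^{1/2}.
$$

The *pattern margin* $\rho^*(\delta)$ of Zheng et al. (2026a) is the infimum of the $(s^*+1)$-th largest value $v_{rj}(U)$ over all $U\in O(d)$ with $\operatorname{dist}(U)\ge\delta$. It is $+\infty$ if there is no such $U$.

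**Theorem 2 (Stability with an explicit bound).** *In this setting, $\widehat N_\tau$ attains its minimum on $O(d)$, and every minimizer $\widehat R$ satisfies:*

*(a) $\operatorname{dist}(\widehat RQ)<\delta$ for every $\delta>0$ with $\tau+\varepsilon<\sigma\rho^*(\delta)$;*

*(b) $\displaystyle\operatorname{dist}(\widehat RQ)\le4\sqrt{\frac{pd}{\kappa}}\;\frac{\tau+\varepsilon}{\sigma}$.*

Part (a) is Theorem 3 of Zheng et al. (2026a), with square integrability in place of bounded Jacobian rows. They prove $\rho^*(\delta)>0$ by compactness, which gives no rate. Part (b) is linear in $\tau+\varepsilon$, and its constant can be read from the footprints and $\sigma$.

## 4 Discussion

The DSReg theorem is the equality case of a weighted count. No-cancellation makes every term nonnegative, the unit rows and columns make the terms add up to the excess support, and Structural Diversity leaves one nonzero entry in each column.

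Like the original results, ours concern the support count and its thresholded population version. They do not cover the finite-sample $\ell_1$ relaxation used in practice, which depends on the magnitudes of the derivatives as well as on their supports.

## AI Disclosure

An AI system produced the proofs and the text of this paper. The proofs have not been checked by a proof assistant.

## A Proofs

### A.1 Exact recovery

**Theorem 1 (restated).** *Let $h(z)=Qz$ with $Q\in O(d)$, and let Assumptions 1 and 2 hold. If $R$ solves (1), then $RQ$ is a signed permutation matrix. Hence $Rh(z)$ recovers the individual latents.*

*Proof.* Let $U=(RQ)^\top$.

*Step 1: if $U_{ij}\ne0$, then $\mathcal S_i\subseteq\mathcal T_j$.* Take $r\in\mathcal S_i$. Almost everywhere, $(DU)_{rj}=\sum_{k\in I_r}U_{kj}D_{rk}$, and the coefficient at $k=i$ is nonzero. Assumption 2 gives $r\in\mathcal T_j$.

*Step 2: average.* Because $U$ has unit rows and columns, and then by Step 1,

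$$
\sum_j|\mathcal T_j|-\sum_i|\mathcal S_i|
=\sum_{i,j}U_{ij}^2\big(|\mathcal T_j|-|\mathcal S_i|\big)
=\sum_{i,j}U_{ij}^2\,|\mathcal T_j\setminus\mathcal S_i| .
$$

*Step 3: every term vanishes.* The rotation $Q^\top$ has value $\sum_i|\mathcal S_i|$ in (1), so minimality of $R$ makes the left side at most zero. Hence $\mathcal S_i=\mathcal T_j$ whenever $U_{ij}\ne0$. By Assumption 1, each column of $U$ has at most one nonzero entry. Since its rows and columns are unit vectors, $U$ is a signed permutation, and so is $RQ=U^\top$. ∎

### A.2 Coinciding footprints

*Proof of Proposition 1.* Steps 1 and 2 above use neither minimality nor Assumption 1, so (3) holds for every $R$. Its right side is nonnegative and is zero at $R=Q^\top$. Thus $R$ is a minimizer exactly when that side is zero.

If it is zero, then $U_{ij}U_{kj}\neq0$ gives $\mathcal S_i=\mathcal T_j=\mathcal S_k$. Conversely, suppose that all $i$ with $U_{ij}\neq0$ have a common footprint $\mathcal S$. For $r\notin\mathcal S$, every term of $(DU)_{rj}=\sum_iU_{ij}D_{ri}$ is zero almost everywhere. So $\mathcal T_j\subseteq\mathcal S$, and column $j$ contributes zero to (3). If this holds for every $j$, then $R$ is a minimizer. ∎

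### A.3 Recovery from a perturbed Jacobian

Step 1 below follows the comparison in Zheng et al. (2026a), using a second moment in place of their tail bound. Step 3 is a standard type of rounding; compare Zhai et al. (2020).

*Proof of Theorem 2.* The count is a nonnegative integer, so a minimizer $\widehat R$ exists. Put $U=(\widehat RQ)^\top$, $v_{rj}=v_{rj}(U)$ and $t=(\tau+\varepsilon)/\sigma$. Transposition gives $\operatorname{dist}(U)=\operatorname{dist}(\widehat RQ)$.

*Step 1: uncounted entries carry little weight.* If $D_{ri}$ is inactive, then $|\widehat D_{ri}|\le\varepsilon<\tau$ almost everywhere. Hence

$$
\sum_j|\widehat{\mathcal T}_j|\le\widehat N_\tau(Q^\top)\le s^*. \tag{4}
$$

By Cauchy–Schwarz, $|(EU)_{rj}|\le\varepsilon$ almost everywhere. So if $r\notin\widehat{\mathcal T}_j$, then $|(DU)_{rj}|\le\tau+\varepsilon$ almost everywhere. The definition of $\sigma$ gives $\sigma v_{rj}\le\|(DU)_{rj}\|_{L^2(\mu)}$. Therefore

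$$
v_{rj}\le t\qquad\text{for all }r\notin\widehat{\mathcal T}_j. \tag{5}
$$

By (4) and (5), at most $s^*$ of the values $v_{rj}$ exceed $t$. Thus $\operatorname{dist}(U)\ge\delta$ implies $\rho^*(\delta)\le t$, which proves (a).

*Step 2: average.* Finite sets satisfy $|\mathcal S\triangle\mathcal T|=|\mathcal T|-|\mathcal S|+2|\mathcal S\setminus\mathcal T|$. Using (2), and then (4) and (5),

$$
\sum_{i,j}U_{ij}^2\,|\mathcal S_i\triangle\widehat{\mathcal T}_j|
=\sum_j|\widehat{\mathcal T}_j|-s^*+2\sum_j\sum_{r\notin\widehat{\mathcal T}_j}v_{rj}^2
\le2pd\,t^2 .
$$

For each $j$, the triangle inequality allows at most one $i$ with $|\mathcal S_i\triangle\widehat{\mathcal T}_j|<\kappa/2$. With $m_j=\max_iU_{ij}^2$, column $j$ therefore contributes at least $(1-m_j)\kappa/2$ to the left side. Hence

$$
\sum_j(1-m_j)\le\frac{4pd\,t^2}{\kappa}. \tag{6}
$$

*Step 3: round.* The entries with $U_{ij}^2>1/2$ lie in distinct rows and distinct columns. Extend their positions to a permutation pattern $\{(\pi(j),j)\}_{j}$. Let $P$ be the signed permutation with this pattern and with the signs of $U$, taking $+1$ where $U$ is zero.

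Column $j$ of $U-P$ has squared norm $2-2|U_{\pi(j),j}|$. If $m_j>1/2$, this equals $2-2\sqrt{m_j}\le2(1-m_j)$. Otherwise it is at most $2\le4(1-m_j)$. By (6), $\|U-P\|_F^2\le16pd\,t^2/\kappa$, which proves (b). ∎

## B Additional discussions

**Comparison with the original proof.** The only earlier proof of Theorem 1 that we know is that of Zheng et al. (2026a). Step 1 of Appendix A.1 is one inclusion of their Lemma 2, and similar inclusions appear in Lachapelle et al. (2022) and Zheng & Zhang (2023). Our Steps 2 and 3 replace all six steps of their Lemma 3, where the combinatorial work takes place.

**Comparison with a shortened matching proof.** Known tools can already shorten their argument, and this gives a stricter benchmark. As in Lachapelle & Lacoste-Julien (2022), take a permutation $\pi$ with $U_{\pi(j),j}\ne0$ for all $j$, from a nonzero term of $\det U$. The support inclusion and minimality force $\mathcal T_j=\mathcal S_{\pi(j)}$. Relabel the columns by $\pi$ and sort the latents by footprint size. A second use of the inclusion, together with Assumption 1, makes $U$ triangular. Finally, a triangular orthogonal matrix is diagonal.

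All three proofs share the support inclusion. They differ in what follows it.

| Task | Original proof | Shortened matching proof | Appendix A.1 |
|---|---|---|---|
| Prepare the count | Square mixed block, determinant expansion, competitor | Determinant expansion | Nothing |
| Compare supports | Sum along a matching | Sum along a matching | Sum with weights $U_{ij}^2$ |
| Exclude nested mixing | Inclusion-minimal footprint, two cases | Reorder, show triangularity, deduce diagonality | Nothing further |

**What is used about the rotation.** Appendix A.1 never uses that distinct columns are orthogonal, or even that $U$ is invertible. Under Assumptions 1 and 2, it shows that any square matrix with unit rows, unit columns and $\|DU\|_{0,\mu}\le\|D\|_{0,\mu}$ is a signed permutation. Invertibility and unit columns would not suffice. If $d=2$ and $\mathcal S_1\subsetneq\mathcal S_2$, the matrix with columns $e_1$ and $(e_1+e_2)/\sqrt2$ preserves both footprints.

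**Other ways to fix the rotation.** Wang & Gao (2026) also recover JEPA latents up to signed permutation. They assume distinct temporal correlations and use a diagonal predictor, so their result concerns a different hypothesis and a different objective from Theorem 1.
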